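# Cross-Entropy and the Likelihood of Aggregate Data: Uniform Bounds in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Downscaling methods recover local quantities from aggregate statistics by minimizing cross-entropy to a prior. They are usually justified by an analogy with maximum likelihood. The actual likelihood is a sum over exponentially many local allocations, and its classical approximations require regularity conditions and comparatively few statistics.

This paper compares the likelihood with the saddlepoint formula, which uses only the cross-entropy solution and one determinant. There are $m$ independent units, each with finitely many options, and $n$ additive totals. Suppose the totals have Gaussian errors and no unit can move the vector of totals by more than $\rho\le c/\sqrt{\ln 2n}$ standard errors. We prove that the error in the log likelihood is at most an absolute constant times $\Lambda+e^{-c/\rho^2}$, where $\Lambda$ is a fourth-moment ratio, at most of order $n^2/m$ in well-conditioned problems. This holds for all priors and all data, even when $\Lambda$ is large. The term $\Lambda$ and the condition on $\rho$ are optimal up to constants. For totals known within a tolerance, the formula gives upper and lower bounds with factors independent of $m$. The lower bound requires widening the tolerance by the discrepancy of the coefficients and a small margin. No widening is needed for transportation constraints with integer totals.

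**Keywords:** Cross-entropy, likelihood, downscaling, saddlepoint approximation, discrepancy.

## 1 Introduction

Statistics on harvests, incomes and travel are published for countries or districts, while the questions asked of them concern particular locations. Fischer, Ermolieva, Ermoliev and van Velthuizen [8] distribute such totals over a grid by rebalancing a prior. They prove that their procedure converges to the feasible allocation closest to the prior in Kullback-Leibler distance. They interpret this limit through a minimax likelihood principle and regard convergence to it as an analog of statistical consistency. They also single out the choice of the prior as a main difficulty.

Both points lead to one question. If the local units are drawn from the prior, how likely are the published totals, and does the cross-entropy solution tell us? The usual limit theorems are poorly suited to this question. The units have unequal sizes and yields, many prior probabilities are nearly zero, the data may lie far in the tails, and the number of totals grows with the number of reporting districts.

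Our aim is to establish, for independent units, the formula

$$\ln(\text{likelihood})\approx-(\text{optimal value of the cross-entropy problem})-\tfrac12\ln\det(I+\Sigma)$$

with error bounds valid for every prior. Here $\Sigma$ is the covariance matrix of the totals under the downscaled allocation. Section 2 gives the model and three examples.

Section 3 treats Gaussian errors, assuming that each unit has a small effect on the totals. The formula is then the saddlepoint approximation of Daniels [6]. Barvinok and Hartigan [3] proved a version for integer points of polytopes under spectral and arithmetic conditions. High-dimensional bounds under regularity conditions were obtained by Tang and Reid [21] and by Katsevich [13], who reaches relative error of order $n^2/m$ for identically distributed summands when this ratio is small. Fine estimates for one total appear in [18]. Without regularity conditions, the cross-entropy term alone is known to be accurate up to a trace (see [14]) or a multiple of a log determinant [7]. Proposition 1 identifies the correction and bounds the remainder. Its sharp part assumes only $\rho^2\ln 2n\le c$, and it remains valid when $n^2/m$ is large and the saddlepoint formula is no longer asymptotically exact.

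Section 4 treats totals known within a tolerance. Lovász, Spencer and Vesztergombi [17] showed that a fractional allocation can be rounded with error controlled by hereditary discrepancy. Proposition 2 is a counting version: with a small extra margin, good roundings are as probable as the Gaussian formula predicts, up to a factor exponential in $n$. Recent small-ball inequalities in discrepancy theory [1] have a trace in the exponent, which grows linearly with $m$. Our exponent grows only logarithmically with $m$.

The proofs use sums and differences of two independent copies, a device familiar from correlation inequalities [15] and Gaussian extremal problems [16]. Passing to many copies also occurs in Friedland's bound for permanents [9]. The main analytic step is Lemma 1, which controls cancellation in a Fourier integral without assuming any decay of characteristic functions.

Section 5 applies the results to the accuracy of local estimates and to the choice of priors. Section 6 lists what remains open.

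## 2 Likelihood Problems: Motivating Examples

### 2.1 Agricultural Production with Imprecise Statistics

Land unit $i$, $i=\overline{1,m}$, takes one of finitely many options $X_i$, independently of the other units, with prior probabilities $q_{ij}>0$. Option $j$ contributes a vector $v_{ij}\in\mathbb R^n$ to the totals. In the model of [8] the options are crops and $v_{ij}=a_id_{ij}e_j$, where $a_i$ is the area, $d_{ij}$ the yield and $e_j$ a coordinate vector. General vectors also cover sown areas and overlapping districts. Put

$$T=\sum_i v_{iX_i},\qquad \rho=\max_{i,j,k}|v_{ij}-v_{ik}|>0,$$

where $|\cdot|$ is the Euclidean norm.

An *allocation* is an array $y_{ij}\ge0$ with $\sum_jy_{ij}=1$. With $\bar v_i=\sum_jy_{ij}v_{ij}$, define

$$K(y)=\sum_{i,j}y_{ij}\ln\frac{y_{ij}}{q_{ij}},\qquad T(y)=\sum_i\bar v_i,\qquad \Sigma(y)=\sum_{i,j}y_{ij}(v_{ij}-\bar v_i)(v_{ij}-\bar v_i)^\top .$$

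We call $K$ the cross-entropy; the sign is opposite to that in [8]. For a choice of options $x=(x_i)$, write $y(x)=\prod_iy_{ix_i}$ and $q(x)=\prod_iq_{ix_i}$.

Suppose that the published vector $b$ equals $T$ plus an independent nondegenerate Gaussian error. After a linear change of coordinates the error is standard. Up to the factor $(2\pi)^{-n/2}$, the likelihood is

$$L=E\,e^{-|T-b|^2/2}.$$

The corresponding downscaling problem and its dual are

$$D=\min_y\Big\{K(y)+\tfrac12|T(y)-b|^2\Big\}=\max_\beta\Big\{\beta\cdot b-\tfrac12|\beta|^2-\sum_i\ln\sum_jq_{ij}e^{\beta\cdot v_{ij}}\Big\}.\tag{1}$$

The solution has the same form as in [8]:

$$y_{ij}=q_{ij}\alpha_ie^{\beta\cdot v_{ij}},\qquad \beta=b-T(y).\tag{2}$$

At this solution put $\Sigma=\Sigma(y)$, $H=(I+\Sigma)^{-1}$ and

$$\hat L=e^{-D}\det(I+\Sigma)^{-1/2},\qquad \Lambda=\sum_{i,j}y_{ij}\big[(v_{ij}-\bar v_i)^\top H(v_{ij}-\bar v_i)\big]^2 .$$

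Since $(u^\top Hu)^2\le|u|^2\,u^\top H^2u$, we have

$$\Lambda\le\rho^2\operatorname{tr}\Sigma H^2\le n\rho^2 .\tag{3}$$

If the problem is well conditioned, in the sense that $\Sigma\succeq a\,m\rho^2n^{-1}I$ for some $a>0$, then (3) gives $\Lambda\le n^2/(am)$.

### 2.2 Interzonal Flows

Let the units be passengers and the options destinations, with $v_{ij}=e_j$. Exact arrival counts $b_j$ are observed. The minimizer $y$ of $K$ subject to $T(y)=b$ is the limit of Sheleikhovskii's procedure discussed in [8]. Gurvits's inequality [12] places the probability of the counts between $e^{-K(y)}\prod_jb_j^{b_j}e^{-b_j}/b_j!$ and $e^{-K(y)}$. The gap is about $\prod_j\sqrt{2\pi b_j}$ and grows with the population. Section 4 reduces it to $C^n$.

### 2.3 Balanced Signs

Let unit $i$ contribute $w_i$ or $-w_i$ with equal probabilities. Discrepancy theory asks whether some choice of signs makes all totals small. The likelihood asks how many choices do. Our lower bounds for general priors will be reduced to this case.

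## 3 The Likelihood under Gaussian Errors

Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Proposition 1.** *In the model of Section 2.1, the following hold for all $m$, $n$, $q$, $v$ and $b$.*

*(i) If $\rho^2\ln 2n\le c$, then $|\ln L-\ln\hat L|\le C\big(\Lambda+e^{-c/\rho^2}\big)$.*

*(ii) If $\rho\le c$, then $|\ln L-\ln\hat L|\le Cn\rho^2\ln(1/\rho)$.*

A *system* is a finite family $\xi=(\xi_i)$ of independent, centered, finitely valued random vectors in $\mathbb R^n$. It has *size at most $\rho$* if the values of each $\xi_i$ form a set of diameter at most $\rho$. Write

$$S=\sum_i\xi_i,\quad \Sigma=\operatorname{Cov}S,\quad H=(I+\Sigma)^{-1},\quad \ell(u)=u^\top Hu,\quad \Lambda=\sum_iE\,\ell(\xi_i)^2,$$

$$Z=E\,e^{-|S|^2/2},\qquad Z_0=\det(I+\Sigma)^{-1/2},\qquad B=\ln(Z_0/Z).$$

Draw the options from the allocation (2), and let $\xi_i=v_{iX_i}-\bar v_i$. Then $\ln(y(x)/q(x))=K(y)+\beta\cdot S$ and $T-b=S-\beta$. Hence

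$$q(x)e^{-|T-b|^2/2}=e^{-D}\,y(x)e^{-|S|^2/2}.\tag{4}$$

Thus $\ln\hat L-\ln L=B$, and it suffices to bound $|B|$ for an arbitrary system.

A list of vectors $w=(w_i)$ defines the *sign system* $(\sigma_iw_i)$, where the $\sigma_i$ are independent fair signs. We write $Z(w)$, $\Lambda(w)$, and so on for its characteristics. If $g$ is a standard Gaussian vector, then $Z(w)=E\prod_i\cos(w_i\cdot g)$. Let $\psi(x)=\cos x$ for $|x|\le\pi/2$ and $\psi(x)=0$ otherwise. Put

$$Z_1(w)=E\prod_i\psi(w_i\cdot g),\qquad \omega(r)=nr^2\min\{1,\,ne^{-c_1/r^2}\},$$

where $c_1\le1/16$ is a positive absolute constant fixed in the proof of Lemma 1.

We use three known results.

- **Prékopa [19].** Integrating a log-concave function over some of its variables gives a log-concave function of the others.
- **Šidák [20].** For centered jointly Gaussian $\theta_i$, $\operatorname{Prob}[|\theta_i|\le a_i\text{ for all }i]\ge\prod_i\operatorname{Prob}[|\theta_i|\le a_i]$. Integration over level sets gives $E\prod_ih(\theta_i)\ge\prod_iEh(\theta_i)$ for every even $h\ge0$ that is nonincreasing in $|x|$.
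- **Matrix Chernoff bound [22].** Let $M$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $R$, and let $\mu=\lambda_{\min}(EM)$. Then $\operatorname{Prob}[\lambda_{\min}(M)\le\mu/2]\le ne^{-\mu/(8R)}$.

**Lemma 1.** *There is an absolute constant $r_0\in(0,1/2]$ such that, if all $|w_i|\le r\le r_0$, then*

$$Z_0(w)e^{-\Lambda(w)}\le Z_1(w)\le Z_0(w),\tag{5}$$

$$E\prod_i|\cos(w_i\cdot g)|\le e^{C\omega(r)}Z_1(w).\tag{6}$$

**Proof.** The function $h(x)=\psi(x)e^{x^2/2}$ is even and log-concave, and $1-x^4/4\le h(x)\le1$. We have $Z_1=Z_0\,E\prod_ih(w_i\cdot H^{1/2}g)$. The $i$-th factor has expectation at least $1-\frac34\ell(w_i)^2\ge e^{-\ell(w_i)^2}$. So (5) follows from Šidák's inequality.

For (6) we replace periodic sums by suprema, one coordinate at a time. This resembles the analysis of Gaussian sums over lattices in [10].

*Step 1: Ordering.* Discard zero vectors and put $A_k=I+\sum_{i\le k}w_iw_i^\top$. Since $\sum_{i\le k}w_i^\top A_k^{-1}w_i\le n$, we can number the vectors, starting from the last, so that $w_k^\top A_k^{-1}w_k\le n/k$ for every $k$. The left side equals $s_k/(1+s_k)$, where $s_k=w_k^\top A_{k-1}^{-1}w_k$. Therefore

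$$s_k\le\min\{r^2,\,2n/k\}.\tag{7}$$

Let $\Psi(t)=E\prod_i\psi(w_i\cdot g-t_i)$ and

$$M_k=\sum_{t_1,\dots,t_k\in\pi\mathbb Z}\ \sup_{t_{k+1},\dots,t_m\in\mathbb R}\Psi(t).$$

Then $M_m$ is the left side of (6). The function $\Psi$ is even and log-concave, so $M_0=\Psi(0)=Z_1$. We shall prove

$$M_k\le(1+Ce^{-c/s_k})M_{k-1}.\tag{8}$$

By (7),

$$\sum_ke^{-c/s_k}\le e^{-c/(2r^2)}\sum_{k\ge1}e^{-ck/(4n)}\le Cne^{-c/(2r^2)}.$$

This is at most $C\omega(r)$ if $c_1$ is small enough. Thus (8) implies (6).

*Step 2: A common center.* Fix $t_1,\dots,t_{k-1}$. Write $s=s_k$, $A=A_{k-1}$ and $z=(t_{k+1},\dots,t_m)$. Multiply the standard Gaussian measure by $\prod_{i\ne k}\psi(w_i\cdot g-t_i)$. Since $h$ is log-concave, the resulting density has the form $e^{-g^\top Ag/2}\,G(g,z)$ with $G$ jointly log-concave. Let $\mu_z$ be the image of this measure under $g\mapsto\theta=w_k\cdot g$. Then

$$e^{-s\lambda^2/2}\int e^{\lambda\theta}d\mu_z=\int e^{-(g-\lambda A^{-1}w_k)^\top A(g-\lambda A^{-1}w_k)/2}\,G(g,z)\,dg .$$

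By Prékopa's theorem this is log-concave in $(\lambda,z)$. Its supremum over $z$ is therefore log-concave in $\lambda$.

Put $\bar\mu=\sup_z\mu_z(\mathbb R)$. We may assume $\bar\mu>0$. The supremum is then finite and positive for every $\lambda$. Let $\tau$ be a supergradient of its logarithm at $0$. For all $z$ and $\lambda$ we get $\int e^{\lambda(\theta-\tau)}d\mu_z\le\bar\mu e^{s\lambda^2/2}$. Consequently

$$\mu_z\{|\theta-\tau|\ge x\}\le2\bar\mu e^{-x^2/(2s)}\quad\text{for all }z\text{ and all }x\ge0.\tag{9}$$

*Step 3: Summation.* Put $f(t)=\sup_z\int\psi(\theta-t)\,d\mu_z$ and $R=\sup_{t\in\mathbb R}f(t)$. Let $J=(\tau-\frac1{10},\tau+\frac1{10})$. For small $r_0$, (9) gives $\mu_z(\mathbb R\setminus J)\le\bar\mu/20$. Hence $R\ge f(\tau)\ge\bar\mu/2$.

Consider the cells $[t-\pi/2,t+\pi/2]$, $t\in\pi\mathbb Z$. If $J$ meets only one cell, that cell contributes at most $R$ to $\sum_{t\in\pi\mathbb Z}f(t)$. If $J$ meets two, it contains their common endpoint, and both functions $\psi(\theta-t)$ are at most $1/5$ on $J$. These two cells then contribute at most $2(\frac15+\frac1{20})\bar\mu\le R$.

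By (9), all other cells together contribute at most

$$4\bar\mu\sum_{j\ge0}e^{-(1/10+\pi j)^2/(2s)}\le CRe^{-c/s}.$$

Summing over $t_1,\dots,t_{k-1}$ proves (8). ∎

**Lemma 2.** *For a system of size at most $\rho\le r_0$ and every $z\in\mathbb R^n$,*

$$E\,e^{-|S-z|^2/2}\le Z_0\,e^{C(\Lambda+\omega(\rho))}.$$

**Proof.** We start with the symmetrization customary for concentration functions. Let $\xi'$ be an independent copy of $\xi$. List the values $u_a$ of all the differences $\xi_i-\xi_i'$, and let $\lambda_a$ be half the probability of the value $u_a$. Then

$$|u_a|\le\rho,\qquad\sum_a\lambda_au_au_a^\top=\Sigma,\qquad\sum_a\lambda_a\ell(u_a)^2\le8\Lambda .$$

Put $\theta_a=u_a\cdot g$. The characteristic function $\varphi_i$ of $\xi_i$ satisfies $|\varphi_i|\le e^{(|\varphi_i|^2-1)/2}$. Hence

$$E\,e^{-|S-z|^2/2}\le E\prod_i|\varphi_i(g)|\le E\,e^{-\sum_a\lambda_a(1-\cos\theta_a)}=E\prod_a(\cos\theta_a)^{N_a},$$

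where the $N_a$ are independent Poisson variables with means $\lambda_a$.

For $0\le s\le1$, give the $N_a$ means $s\lambda_a$ instead, and put

$$A=I+(1-s)\Sigma+\sum_aN_au_au_a^\top,\qquad W(s)=E\det A^{-1/2}.$$

By Lemma 1, applied for fixed $N$, the quantity to be estimated is at most $e^{C\omega(\rho)}W(1)$. Also $W(0)=Z_0$, and

$$W(s)=E\exp\Big(-\sum_a\lambda_a\big[(1-s)\theta_a^2/2+s(1-e^{-\theta_a^2/2})\big]\Big).$$

Differentiate and use $x-1+e^{-x}\le x^2/2$ for $x\ge0$. The normalized integrand is a mixture of the laws $\mathcal N(0,A^{-1})$, so

$$(\ln W)'(s)\le\tfrac38\sum_a\lambda_aE^*(u_a^\top A^{-1}u_a)^2 .\tag{10}$$

Here $E^*$ refers to the law of $N$ reweighted by $\det A^{-1/2}$.

Increasing $N_a$ by one multiplies this weight by $(1+u_a^\top A^{-1}u_a)^{-1/2}\ge1/2$. Given the other coordinates, the reweighted $N_a$ therefore dominates a Poisson variable of mean $s\lambda_a/2$. Coupling the coordinates successively shows that $N$ dominates a family of independent Poisson variables with these means.

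For that family, $H^{1/2}AH^{1/2}$ has mean at least $I/2$, and its random summands have norm at most $\rho^2$. Split its deterministic part into small summands, and approximate the Poisson variables by binomial ones. The matrix Chernoff bound shows that $A\succeq\frac14(I+\Sigma)$ fails with probability at most

$$p=\min\{1,ne^{-1/(16\rho^2)}\}.$$

By domination, the same bound holds under the reweighted law.

When $A\succeq\frac14(I+\Sigma)$, we have $(u_a^\top A^{-1}u_a)^2\le16\ell(u_a)^2$. In all cases it is at most $\rho^2u_a^\top(I+(1-s)\Sigma)^{-2}u_a$. Integrating (10) gives

$$\ln\frac{W(1)}{Z_0}\le48\Lambda+p\rho^2\int_0^1\operatorname{tr}\Sigma(I+s\Sigma)^{-2}ds=48\Lambda+p\rho^2\operatorname{tr}\Sigma H\le48\Lambda+\omega(\rho).\qquad∎$$

**Lemma 3.** *Let $(\xi_i,f_i)$ be independent finitely valued pairs, where $\xi$ is a system of size at most $\rho\le r_0$ and $|f_i|\le1/4$. Put $F=\sum_i(f_i-Ef_i)$ and $\Gamma=\sum_iEf_i^2$. Then*

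$$E\,e^{F-|S|^2/2}\le Z_0\,e^{C(\Gamma+\Lambda+\omega(\rho))}.$$

**Proof.** We have $Ee^F\le e^{C\Gamma}$. Reweight pair $i$ by $p_i=e^{f_i}/Ee^{f_i}\in[1/2,2]$, and use tildes for the characteristics of the reweighted and recentered system. Then $\tilde\Sigma\succeq\Sigma/2$, so $\tilde H\preceq2H$ and $\tilde\Lambda\le C\Lambda$.

With primes denoting independent copies, concavity of $\ln\det$ gives

$$2\ln\frac{\tilde Z_0}{Z_0}\le\operatorname{tr}\tilde H(\Sigma-\tilde\Sigma)=\tfrac12\sum_iE\big[(1-p_ip_i')(\xi_i-\xi_i')^\top\tilde H(\xi_i-\xi_i')\big].$$

Since $E(1-p_ip_i')^2\le CEf_i^2$, the Cauchy-Schwarz inequality bounds this by $C\sqrt{\Gamma\Lambda}$. Apply Lemma 2 to the new system, with $z$ equal to minus the reweighted mean of $S$. ∎

The next lemma transfers lower bounds from sign systems to arbitrary systems. Let $\xi^{(2)}$ consist of all the vectors $\xi_i/\sqrt2$ and $\xi_i'/\sqrt2$. Passing to $\xi^{(2)}$ preserves $\Sigma$, halves $\Lambda$ and divides the size by $\sqrt2$.

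**Lemma 4.** *Let $\rho\le r_0/2$ and $\kappa\ge0$. Suppose that $B(w)\le\Lambda(w)+\kappa$ for all lists with $|w_i|\le\rho/\sqrt2$. Then every system of size at most $\rho$ satisfies*

$$B(\xi)\le\tfrac34B(\xi^{(2)})+\tfrac12\kappa+C(\Lambda+\omega(2\rho)),\tag{11}$$

$$B(\xi)\le2\kappa+C(\Lambda+\omega(2\rho)).\tag{12}$$

**Proof.** Quantities without an argument refer to $\xi$. Put

$$\eta_i=\frac{\xi_i+\xi_i'}{\sqrt2},\qquad w_i=\frac{\xi_i-\xi_i'}{\sqrt2},\qquad\Phi=e^{-|\sum_i\eta_i|^2/2}.$$

We have $|S|^2+|S'|^2=|\sum\eta_i|^2+|\sum w_i|^2$. Exchanging $\xi_i$ with $\xi_i'$ preserves the joint law and $\eta_i$, and reverses $w_i$. Averaging over all such exchanges gives

$$Z^2=E[\Phi\,Z(w)].\tag{13}$$

We now bound $Z(w)$ below by a product over $i$. Let $A=H^{1/2}(I+\Sigma(w))H^{1/2}$, and let $\nu$ be the number of its eigenvalues below $1/2$. Since $a-1-\ln a$ is nonnegative, and at least $1/6$ for $a<1/2$,

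$$\ln\det A\le\operatorname{tr}(A-I)-\frac\nu6=\sum_i\big(\ell(w_i)-E\ell(w_i)\big)-\frac\nu6 .\tag{14}$$

Split $H(w)=H^{1/2}A^{-1}H^{1/2}$ as $R_1+R_2$, where $R_2$ corresponds to these $\nu$ eigenvalues. Then $0\preceq R_1\preceq2H$ and $0\preceq R_2\preceq I$. Moreover,

$$\sum_iw_i^\top R_2w_i\le\operatorname{tr}R_2(I+\Sigma(w))=\nu .$$

It follows that

$$\Lambda(w)\le8\sum_i\ell(w_i)^2+\rho^2\nu .\tag{15}$$

Put $f_i=\frac12\ell(w_i)+8\ell(w_i)^2$ and $F=\sum_i(f_i-Ef_i)$. Note that $0\le f_i\le\ell(w_i)\le1/32$ and $\sum_iE\ell(w_i)^2\le4\Lambda$. The hypothesis says that

$$\ln Z(w)\ge\ln Z_0-\tfrac12\ln\det A-\Lambda(w)-\kappa .$$

Insert (14) and (15). As $\rho^2\le1/12$, the terms with $\nu$ have a nonnegative sum. Therefore

$$\ln Z(w)\ge\ln Z_0-\kappa-32\Lambda-F.\tag{16}$$

By Hölder's inequality,

$$Z(\xi^{(2)})=E\Phi\le(E\,\Phi e^{-F})^{2/3}(E\,\Phi e^{2F})^{1/3}.$$

The system $\eta$ has covariance $\Sigma$, size at most $2\rho$, and $\Lambda(\eta)\le4\Lambda$. Lemma 3, applied to the pairs $(\eta_i,2f_i)$, gives $E\,\Phi e^{2F}\le Z_0e^{C(\Lambda+\omega(2\rho))}$. Thus

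$$\ln E\,\Phi e^{-F}\ge\ln Z_0-\tfrac32B(\xi^{(2)})-C(\Lambda+\omega(2\rho)).$$

Together with (13) and (16), this proves (11).

Under repeated doubling, the sum of the system converges in law to $\mathcal N(0,\Sigma)$, so $B$ tends to zero. Iterating (11) proves (12). ∎

The last lemma is needed for part (ii) and for Section 4. Its first step is the pigeonhole argument behind Beck's partial colorings [4].

**Lemma 5.** *Let $\|\cdot\|$ be a norm with $\|x\|\le\|x\|_\infty$. Suppose that every sublist of $w_1,\dots,w_m$ has a signed sum of norm at most $\Delta$. Then, for $0<\varepsilon\le1$,*

$$\operatorname{Prob}\Big[\Big\|\sum_i\sigma_iw_i\Big\|\le\Delta+\varepsilon\Big]\ge(c\varepsilon)^nZ_0(w).$$

**Proof.** For a sublist $J$, let $S_J$ and $S_J'$ be independent random signed sums. Let $0<\delta\le1$ and $Y=\lfloor S_J/\delta\rfloor$, taken coordinatewise.

The entropy of $Y$ equals the differential entropy of $Y+\Theta$, with $\Theta$ independent and uniform on $[0,1)^n$. Comparison with the normal density of covariance $\delta^{-2}(I+\Sigma(w))$ bounds it by

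$$\tfrac n2\ln(2\pi/\delta^2)-\ln Z_0(w)+\tfrac12E\,\ell\big(\delta(Y+\Theta)\big).$$

The last term is at most $2n$, because $E\ell(S_J)\le n$ and $\|\delta(Y+\Theta)-S_J\|_\infty\le1$. By Jensen's inequality, two independent copies of $Y$ coincide with probability at least $(c\delta)^nZ_0(w)$. Since $S_J'$ is symmetric, $U=(S_J+S_J')/2$ satisfies

$$\operatorname{Prob}[\|U\|\le\delta]\ge(c\delta)^nZ_0(w).$$

Put $p(t)=\min_J\operatorname{Prob}[\|S_J\|\le t]$. Condition on the set where the two sign vectors agree, and on their common values there. Then $U$ is fixed, and $V=(S_J-S_J')/2$ is a random signed sum over the remaining sublist. Since $S_J=U+V$ and $S_J'=U-V$,

$$p(t+\delta)^2\ge(c\delta)^nZ_0(w)\,p(t).$$

Apply this with $\delta=\varepsilon2^{-k}$ and $t=\Delta+\delta$ for $k=1,2,\dots$. We have $p(t)\ge2^{-m}$ for $t\ge\Delta$, so the remainder vanishes in the limit. We obtain

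$$\ln p(\Delta+\varepsilon)\ge\sum_{k\ge1}2^{-k}\big[\ln Z_0(w)+n\ln(c\varepsilon2^{-k})\big]=\ln Z_0(w)+n\ln(c\varepsilon/4).\qquad∎$$

**Proof of Proposition 1.** Lemma 2 gives $-B\le C(\Lambda+\omega(\rho))$.

(i) If $\rho^2\ln2n$ is small enough, then $\omega(2\rho)\le e^{-c_1/(8\rho^2)}$, and the exponent $\delta=C\omega(\rho)$ in (6) is at most $1/4$. Take a list with $|w_i|\le\rho$. By (6), the region where some $|w_i\cdot g|>\pi/2$ contributes at most $(e^\delta-1)Z_1(w)$ in absolute value to $Z(w)$. Hence, by (5),

$$Z(w)\ge(2-e^\delta)Z_1(w)\ge Z_0(w)e^{-\Lambda(w)-2\delta}.$$

Now use (12) with $\kappa=2\delta$.

(ii) Let $\kappa(r)\ge0$ be the supremum of $B(w)$ over all lists with $|w_i|\le r$, including the empty list.

We first show that $\kappa(1)\le Cn$. Every list with $|w_i|\le1$ has a signed sum of length at most $\sqrt n$. Indeed, a vertex of $\{x\in[-1,1]^m:\sum x_iw_i=0\}$ has at most $n$ coordinates different from $\pm1$, and unbiased independent rounding of these gives mean square length at most $n$. Lemma 5 for the norm $|x|/\sqrt n$, with $\Delta=\varepsilon=1$, gives $Z(w)\ge e^{-2n}c^nZ_0(w)$, as required.

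Next take a list with $|w_i|\le r\le r_0/4$. Its sign system $\xi$ has size at most $2r$. In $\xi^{(2)}$ every vector occurs twice, so the product of cosines is nonnegative. Hence $Z(\xi^{(2)})\ge Z_1(\xi^{(2)})$, and (5) gives $B(\xi^{(2)})\le nr^2$. By (11) and (3),

$$\kappa(r)\le\tfrac12\kappa(\sqrt2\,r)+Cnr^2 .$$

Iterate until the argument first exceeds $r_0/4$. Each of the $O(\ln(1/r))$ steps contributes $Cnr^2$, and so does the final term. Thus $\kappa(r)\le Cnr^2\ln(1/r)$. Now use (12) with $\kappa=\kappa(\rho)$, together with (3). ∎

**Remark 1.** The bounds cannot be substantially improved. Take $b=0$ and $n$ groups of $k$ units, where each unit of group $j$ contributes $\pm(\rho/2)e_j$ with equal probabilities.

If $\rho^2=4/k$, then $\Lambda=n^2/(4m)=n\rho^2/16$. Apply Lemma 1 to one group and use $h(x)\le e^{-x^4/12}$. This gives

$$Z/Z_0\le\exp(Ce^{-c_1k})\,E\,e^{-g^4/(48k)}\le e^{-c/k}$$

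for that group when $k$ is large. Hence $\ln\hat L-\ln L\ge c\Lambda$. The term $\Lambda$ in (i) is therefore necessary, and (ii) is optimal up to its logarithm.

Now fix $\rho$ and let $k\to\infty$ through even values. Then $\Lambda\to0$. By the binomial local limit theorem and Poisson summation,

$$L/\hat L\to\Big(\sum_{j\in\mathbb Z}e^{-2\pi^2j^2/\rho^2}\Big)^n .$$

This is unbounded in $n$ if $\rho^2\ln n$ is a constant greater than $2\pi^2$. So the condition in (i) has the correct order.

## 4 Maximum Entropy and Totals Known within a Tolerance

Now drop the Gaussian error and consider

$$P(t)=\operatorname{Prob}\big[\|T-b\|_\infty\le t\big].$$

Let $\Delta$ be a number such that every finite list of differences $v_{ij}-v_{ik}$, with repetitions allowed, has a signed sum of maximum norm at most $\Delta$.

**Proposition 2.** *Let $t\ge0$, and suppose that some allocation satisfies $\|T(y)-b\|_\infty\le t$. Let $y$ minimize $K$ among such allocations, and put $\hat P=e^{-K(y)}\det(I+\Sigma(y))^{-1/2}$. Then, for $0<\varepsilon\le1$,*

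$$P(t)\le\big(C(1+t+\rho)\big)^n\hat P,\qquad P(t+\Delta+\varepsilon)\ge(c\varepsilon)^n\hat P .\tag{17}$$

*If $t=0$, the vectors $b$ and $v_{ij}$ are integral, and the matrix whose columns are all the differences $v_{ij}-v_{ik}$ is totally unimodular, then also*

$$P(0)\ge c^n\hat P .\tag{18}$$

**Proof.** Expectations are taken under $y$. We use the notation of Section 3 for the system $\xi_i=v_{iX_i}-\bar v_i$.

*Step 1: The upper bound.* Let $x$ be a choice of options satisfying the constraint. The derivative of $K$ at $y$ in the direction of $x$ is nonnegative. This forces $y(x)>0$ and $\ln(y(x)/q(x))\ge K(y)$. With $s=r_0/(1+t+\rho)$, we obtain

$$P(t)\le e^{-K(y)}e^{n/2}E\,e^{-s^2|T-b|^2/2}.$$

By Lemma 2 and (3), the expectation is at most $e^{Cn}\det(I+s^2\Sigma)^{-1/2}\le e^{Cn}s^{-n}Z_0$.

*Step 2: The lower bound.* We follow the halving scheme of [17] while keeping track of probabilities. Define

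$$f(x)=\ln\frac{y(x)}{q(x)},\qquad Q(x)=\sum_i\ell(v_{ix_i}-\bar v_i),\qquad f_k=f+Q\sum_{0\le j<k}4^{-j}.$$

Each of these is a sum of functions of single units. Also $Ef=K(y)$ and $EQ\le n$.

Let $X^1,X^2,\dots$ be independent samples from $y$. For $N=2^k$, let $S_k$ be the sum of the centered totals of the first $N$ samples. Put $t_k=\Delta+\frac\varepsilon2(1+2^k)$ and

$$a_k=E\Big[\exp\Big(-\sum_{r\le N}f_k(X^r)\Big)\,\mathbf 1\{\|S_k\|_\infty\le t_k\}\Big].$$

Then $P(t+\Delta+\varepsilon)\ge a_0$.

Write $a_k^2$ as an expectation over $2N$ samples, and let $V$ be the difference between the totals of the two halves. Both halves satisfy their constraint if

$$\|S_{k+1}\|_\infty\le t_{k+1}\quad\text{and}\quad\|V\|_\infty\le\Delta+\varepsilon/2 .$$

Exchange $X_i^r$ and $X_i^{r+N}$ with probability $1/2$, independently for all $i$ and $r\le N$. This preserves the joint law, the exponential weight and $S_{k+1}$. It turns $V$ into a random signed sum of the differences $w_{ir}=\xi_i^r-\xi_i^{r+N}$. By Lemma 5, the condition on $V$ has conditional probability at least $(c\varepsilon)^nZ_0(w)$.

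Apply $\ln\det M\le\operatorname{tr}M-n$ to $M=4^{-k}H^{1/2}(I+\Sigma(w))H^{1/2}$, and use $\ell(u-u')\le2\ell(u)+2\ell(u')$. This gives

$$Z_0(w)\ge2^{-kn}Z_0\exp\Big(-4^{-k}\sum_{r\le2N}Q(X^r)\Big).$$

Therefore

$$a_k^2\ge(c\varepsilon2^{-k})^nZ_0\,a_{k+1}.\tag{19}$$

Since $t_k\ge\varepsilon N/2$, the law of large numbers gives

$$\liminf_k2^{-k}\ln a_k\ge-K(y)-\tfrac43n .\tag{20}$$

Iterating (19) and using (20) yields $a_0\ge(c\varepsilon)^nZ_0e^{-K(y)}$.

*Step 3: Exact totals.* By Ghouila-Houri's theorem [11], every set of columns of a totally unimodular matrix has a signed sum with entries in $\{0,\pm1\}$. Repeating columns preserves total unimodularity, so we may take $\Delta=\varepsilon=1$.

Replace the event in $a_k$ by $\{S_k=0\}$. If $S_{k+1}=0$, then $V=2S_k\in2\mathbb Z^n$, so $\|V\|_\infty\le3/2$ forces the centered totals of both halves to vanish. Thus (19) still holds.

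It remains to check (20). Let $y'$ be a vertex of the polytope of allocations with $T(y')=b$. Choose an option $j_i$ in the support of each row of $y'$. The differences $v_{ij}-v_{ij_i}$ over the remaining support are linearly independent, and

$$\sum_{i,\,j\ne j_i}y'_{ij}(v_{ij}-v_{ij_i})=b-\sum_iv_{ij_i}.$$

By total unimodularity, $y'$ is integral. So $y$ is a convex combination of integral allocations with total $b$.

Rounding the weights to multiples of $2^{-k}$, keeping their sum equal to one, gives allocations $y^k\to y$. They have total $b$, entries in $2^{-k}\mathbb Z$, and support inside that of $y$. By Stirling's formula, the $N$ samples have frequencies exactly $y^k$ at every unit with probability $e^{-o(N)}$. On this event $S_k=0$ and $\sum_rf_k(X^r)=N(Ef_k+o(1))$. This proves (20), and hence (18). ∎

**Remark 2.** Some widening in (17) is unavoidable, since a fractional allocation may exist when no integral one does. Discrepancy theory shows that it can be small. Vectors of $\ell_1$-norm at most $a$ have a signed sum of maximum norm at most $2a$ [5]. In the crop model, scale each total so that $a_id_{ij}\le1$. Then $\rho\le\sqrt2$ and we may take $\Delta=4$, whatever the numbers of units and crops. In general one may take $\Delta=C\rho\sqrt{\ln2n}$ [2], and any better discrepancy bound can be inserted in its place.

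**Remark 3.** For the flows of Section 2.2, the differences $e_j-e_k$ form a totally unimodular matrix. So $c^n\hat P\le P(0)\le C^n\hat P$ for all priors and all feasible counts.

For the signs of Section 2.3 with $b=0$, we have $y=q$ for every $t$. If $\Delta$ and $\rho$ are bounded by absolute constants, the number of signings with all totals at most $\Delta+1$ in absolute value is

$$2^m\det\Big(I+\sum_iw_iw_i^\top\Big)^{-1/2}e^{O(n)}.$$

## 5 Practical Applications

We return to Gaussian errors. The first application shows that, for small units, the downscaled shares approximate the exact conditional probabilities of the local options.

**Proposition 3.** *Let $\pi_{ij}=\operatorname{Prob}[X_i=j\mid b]$, and let $y$ solve (1). Under the hypothesis of either part of Proposition 1, let $\mathcal E$ be the corresponding error bound. Then*

$$\chi:=\sum_{i,j}\frac{(\pi_{ij}-y_{ij})^2}{\pi_{ij}+y_{ij}}\le C\mathcal E .$$

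**Proof.** By (4), the conditional law is $\pi(x)=y(x)e^{-|S|^2/2}/Z$. In Lemma 3, let $f_i=\gamma(\pi_{ij}-y_{ij})/(\pi_{ij}+y_{ij})$ when $X_i=j$, with $0<\gamma\le1/4$. Then $E_\pi F=\gamma\chi$ and $\Gamma\le\gamma^2\chi$. Jensen's inequality gives

$$\gamma\chi\le\ln E_\pi e^F\le B+C(\gamma^2\chi+\Lambda+\omega(\rho)).$$

Choose $\gamma$ with $C\gamma\le1/2$ and apply Proposition 1. ∎

The bound is for the sum over the whole grid. For well-conditioned problems under (i), it tends to zero when $n^2/m\to0$ and $\rho\to0$.

The second application concerns the choice of a prior. Let $\mathcal Q$ be a finite family of priors for the same vectors $v_{ij}$, and let $p_q$ be the density of $b$ under $q$. Put $d(q,q')=-\ln\int\sqrt{p_qp_{q'}}$.

**Proposition 4.** *Suppose that $\rho\le c$ and that the data are generated by $q^*\in\mathcal Q$. Let $\hat q$ maximize $\hat L$ over $\mathcal Q$. For $0<\alpha<1$, with probability at least $1-\alpha$,*

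$$d(\hat q,q^*)\le Cn\rho^2\ln(1/\rho)+\ln(|\mathcal Q|/\alpha).$$

**Proof.** Let $\mathcal E$ be the bound in Proposition 1(ii). The event $\hat q=q$ implies $p_q(b)\ge e^{-2\mathcal E}p_{q^*}(b)$. By Markov's inequality for $\sqrt{p_q/p_{q^*}}$, its probability is at most $e^{\mathcal E-d(q,q^*)}$. Sum over the priors that violate the stated bound. ∎

Thus $d(\hat q,q^*)/n\to0$ in probability if $n\to\infty$, $\rho\to0$ and $\ln|\mathcal Q|=o(n)$. This is a consistency statement that uses aggregate data only.

**Remark 4.** The determinant cannot be omitted. Take $n$ groups of $k$ units, with options $-re_j$, $0$, $re_j$ in group $j$ and $r^2=1/k$. Let every unit have true prior $q^*=(\frac18,\frac34,\frac18)$, and let the competing prior be $q=(\frac14,\frac12,\frac14)$.

The generating function of $q$ is larger at every nonzero argument. By the dual formula in (1), $q$ has the smaller value of $D$ for every $b\ne0$. Selection by $D$ alone therefore chooses the wrong prior almost surely.

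As $k\to\infty$, the law of one reported total tends in total variation to $\mathcal N(0,5/4)$ under $q^*$ and to $\mathcal N(0,3/2)$ under $q$. So $d(q,q^*)\ge cn$ for large $k$. Selection by $\hat L$ is then correct with probability at least $1-e^{-cn}$.

## 6 Concluding Remarks

For independent units with small effects, the cross-entropy solution determines the likelihood of noisy aggregate data within the bounds of Proposition 1, however improbable the data are under the prior. It also gives accurate local probabilities. With the determinant included, it gives a sound way to compare priors.

The absolute constants have not been optimized, and the results do not cover spatially dependent priors. One gap also remains between the two parts of Proposition 1. Remark 1 suggests that the error is at most $C(\Lambda+ne^{-c/\rho^2})$ for all small $\rho$, with no condition involving $n$. We have proved this only for $\rho^2\ln2n\le c$.
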